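# Predicting the Ranked Pairs Winner from Truncated Ballots under Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A top-$k$ ballot lists a voter's $k$ favourite candidates out of $m$. We ask how large $k$ must be for such ballots to reveal the Ranked Pairs winner under impartial culture, when $m$ is large and there are at least $m^{50}$ voters. We prove that there is a constant $c>0$ such that, if each voter leaves just $m^{1-c}$ candidates unranked, every rule that reads the truncated ballots misses the winner with probability tending to one. In contrast, the Borda and maximin winners can be recovered when $o(m/\ln m)$ candidates are unranked. We also determine the order of the exponent: when between $m^{1-c}$ and $m/\sqrt{\ln m}$ candidates are unranked, the best possible success probability for Ranked Pairs is $\exp(-\Theta((\ln m)^{1/3}))$.

## 1 Introduction

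Long rankings are a burden on voters, so it is natural to collect only the first $k$ positions of each ballot. Whether this changes the winner depends on the voting rule. Previous work on the question falls into two groups.

**(i) Interactive elicitation.** Kalech et al. [8] and Lu and Boutilier [9] lengthen the ballots in rounds, and stop when the winner is known or the regret is small.

**(ii) Non-interactive elicitation.** Here $k$ is fixed in advance. Oren et al. [11] and Filmus and Oren [4] ask which $k$ gives the true winner with high probability. Under impartial culture they obtain a nearly tight criterion for scoring rules, and lower bounds of $\Omega(m)$ for Borda and $\Omega(m/\sqrt{\log m})$ for Copeland. Bentert and Skowron [3] study worst-case score ratios, and Tomlinson et al. [14] study ballot length in instant runoff.

Ayadi, Ben Amor and Lang [1] define top-$k$ versions of several rules, including Ranked Pairs (RP), and estimate by simulation how often they select the true winner. With up to 20 candidates, RP behaves much like maximin. We know of no published theoretical bound for RP. One obstacle is that RP maximizes no score: whether a defeat counts depends on which stronger defeats were accepted before it.

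We show that RP and maximin behave very differently when $m$ is large. The following holds under impartial culture with $n\ge m^{50}$ voters, for absolute constants $c,C>0$.

- If $m-k\ge m^{1-c}$, no top-$k$ rule selects the RP winner with probability above $\exp(-c(\ln m)^{1/3})$ (Theorem 1).
- If $m-k\le m/\sqrt{\ln m}$, then with probability $1-o(1)$ the RP winner is among the $\exp(C(\ln m)^{1/3})$ candidates with the best truncated Borda scores (Theorem 2). The exponent $1/3$ is therefore exact.
- If $m-k=o(m/\ln m)$, the truncated Borda and maximin rules of [1] are correct with probability $1-o(1)$ (Proposition 3, which is elementary and is included for comparison).

The first result concerns information. It applies to every way of processing the ballots, at any computational cost.

The reason behind it is that RP amplifies small changes. Suppose that two similar elections have different undefeated candidates at some stage of the count. These candidates then eliminate different rivals, and the difference grows. We show that the amount of noise needed to separate the two counts can be halved $\Omega(\ln m)$ times. The main difficulty is to prove that enough undefeated candidates exist for this to happen.

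We use the Gaussian description of impartial culture found in Harrison-Trainor [7] and Mossel [10], and the resampling noise of Benjamini, Kalai and Schramm [2]. Probing a system with one extra element is the idea of the cavity method of statistical physics.

Section 2 fixes notation. Section 3 reduces truncation to noise. Section 4 counts undefeated candidates. Section 5 proves the three results.

## 2 Preliminaries

There is a set $A$ of $m$ candidates. The profile $P$ consists of $n$ independent uniformly random rankings (*impartial culture*). Its top-$k$ truncation is $P_k$, and a *top-$k$ rule* is any function from truncated profiles to $A$. We write $N_P(a,b)$ for the number of voters who prefer $a$ to $b$, and $M_{ab}=N_P(a,b)-N_P(b,a)$ for the *margin*.

*Ranked Pairs* [13] examines the edges $a\to b$ in decreasing order of margin, with any tie-breaking. It *locks* an edge unless that edge closes a cycle of locked edges. The result is the *final ranking*, whose first element wins.

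We use two rules from [1]. $Borda_k^{av}$ gives each unranked candidate the average of the unused Borda points. $Maximin_k$ maximizes $\min_{b\ne a}N_{P_k}(a,b)$, where $N_{P_k}(a,b)$ counts the ballots that list $a$ and do not list $b$ before it.

**Definition 1.** The *best success probability* for a rule $f$ is
$$\mathrm{Succ}(f,n,m,k)=\max_{f_k}\Pr[f_k(P_k)=f(P)],$$
where $f_k$ ranges over all top-$k$ rules.

Throughout, $m$ is sufficiently large, $n\ge m^{50}$ and $L=\ln m$. The letters $c,C$ denote positive constants that may change from line to line. *W.h.p.* means with probability at least $1-\exp(-cL^{1/3})$.

We rely on three published results.

- **Harris's inequality** [6]. Increasing events of independent random variables are positively correlated.
- **Fox's theorem** [5]. Every poset on $s\ge2$ elements has two disjoint subsets of size at least $cs/\ln s$ such that either one lies entirely above the other, or no element of one is comparable with an element of the other.
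- **Yurinskii's coupling** [12, Ch. 10]. Let $\zeta_i$ be independent centred vectors in $\mathbb R^d$, let $\delta>0$, and put $B=d\delta^{-3}\sum_i\mathbb E|\zeta_i|^3$. Then $\sum_i\zeta_i$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $CB(1+|\ln B|/d)$.

We apply the last result to $O(m^2)$ centred sums over voters of bounded terms, scaled by $\sqrt{3/n}$. Since $n\ge m^{50}$, these sums are all within $m^{-5}$ of their Gaussian counterparts, except with probability $O(1/m)$.

## 3 Approximating Ranked Pairs from Truncated Ballots

### 3.1 From Truncation to Noise

The *Gaussian election* has margins
$$W_{ab}=X_a-X_b+Z_{ab},\qquad Z_{ba}=-Z_{ab},$$
where the $X_a$, and one $Z_{ab}$ for each unordered pair, are independent standard Gaussians. We call $X_a$ the *strength* of $a$.

A *$\tau$-noisy copy* $W'$ has the same strengths. Each $Z_{ab}$ is independently resampled with probability $1-e^{-\tau}$. We write $\Pr_\tau$ for the joint law.

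Let $\varepsilon_i=\binom{m-k}{i}/\binom mi$ be the probability that $i$ given candidates are all unranked on a ballot.

**Lemma 1.** *If $\tau\le\varepsilon_2$, then $\mathrm{Succ}(RP,n,m,k)^2\le\Pr_\tau[RP(W)=RP(W')]+C/m$.*

*Proof.* Let $P^*$ be an independent uniform completion of $P_k$. Then
$$\mathrm{Succ}^2=\Big(\mathbb E\max_a\Pr[RP(P)=a\mid P_k]\Big)^2\le\mathbb E\sum_a\Pr[RP(P)=a\mid P_k]^2=\Pr[RP(P)=RP(P^*)].$$

Scale the margins by $\sqrt{3/n}$. Within one profile, a margin has variance $3$, the margins of $(a,b)$ and $(a,b')$ have covariance $1$, and disjoint pairs are uncorrelated. Between $P$ and $P^*$ the corresponding covariances are $3(1-\varepsilon_2)$, $1-\varepsilon_3$ and $0$.

These are the covariances of two Gaussian elections $W,W^*$ in which the strengths have correlation $1-\varepsilon_3$ and the $Z$'s have correlation $\zeta=1-3\varepsilon_2+2\varepsilon_3$. The number $\zeta$ is the probability that at most one of three candidates is unranked, so $0\le\zeta\le1-\varepsilon_2\le e^{-\tau}$.

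Except with probability $O(1/m)$, the numbers $|W_{ab}|$ are more than $2m^{-5}$ away from zero and from each other, and likewise for $W^*$. By Yurinskii's coupling we may therefore replace $P,P^*$ by $W,W^*$.

Finally, expand the indicator that $a$ wins in Hermite polynomials of $(X,Z)$. Consider a term that involves $s$ of the $Z$'s. Its squared coefficient has weight at most $\zeta^s$ in the probability that $a$ wins in both $W$ and $W^*$. It has weight $e^{-\tau s}$ in the probability that $a$ wins in both $W$ and $W'$. Sum over $a$. ∎

### 3.2 The Locking Process

We run RP on $W$ while a *level* $t$ decreases from $\infty$ to $0$. At level $t$, the pairs with $|W_{ab}|\ge t$ have been *revealed*. We say that $b$ *attacks* $a$ at level $W_{ba}>0$. At a given level:

- $a$ is *above* $b$ if a locked path leads from $a$ to $b$;
- a *source* is an undefeated candidate, that is, one with nobody above it;
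- an *up-set* is a set that no locked edge enters from outside.

Revealed pairs are always comparable. Initial segments of the final ranking are up-sets at every level. Two further facts follow by induction over the edges.

**(P1)** Deleting an up-set at level $t$ does not change which edges of margin at least $t$ are locked among the other candidates. Indeed, a locked path between two of them never visits the up-set.

**(P2)** Add a candidate $z$ to an election. Then $z$ is a source at level $t$ if and only if, for every $b$ with $W_{bz}\ge t$, some $v$ with $W_{zv}>W_{bz}$ is above $b$ at level $W_{bz}$ in the original election. This event is increasing in the margins of $z$.

Let $\phi$ and $\bar\Phi$ be the Gaussian density and upper tail, and let $\rho=\phi/\bar\Phi$. The function $\rho$ is increasing, and $s\le\rho(s)\le s+1$ for $s\ge0$. Log-concavity gives, for all real $s,d$,
$$e^{\rho(s-d)d}\,\bar\Phi(s)\le\bar\Phi(s-d)\le e^{\rho(s)d}\,\bar\Phi(s).\tag{1}$$

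Define levels $t_j$ and reference strengths $x_j$ by
$$\bar\Phi(t_j)=e^{-j},\qquad m\bar\Phi(x_j)=e^j.$$
The index $j$ *decreases* as the count proceeds. Put $j_0=\lceil L^{1/3}\rceil$ and $\beta_j=\sqrt{j/L}$. For $j\ge j_0$ we have $t_j\sim\sqrt{2j}$ and $t_{j+1}-t_j=\Theta(1/t_j)$. For $i<j\le L/4$, (1) gives
$$\frac{j-i}{2\sqrt L}\le x_i-x_j\le\frac{j-i}{x_j}\le\frac{j-i}{\sqrt L},\tag{2}$$
where the first inequality assumes $i\ge0$.

Let $S_j$ be the set of sources at level $t_j$. Let $U_j(a)$ be the set of candidates $b\ne a$ that are not below $a$ at that level.

**Lemma 2.** *W.h.p. all strengths lie in $[-2\sqrt L,\,x_{-j_0/2}]$, at most $2e^i+L$ of them exceed $x_i$ for each integer $i\le L/4$, and*
$$\sum_{b:X_b>x_j}e^{0.6x_j(X_b-x_j)}\le Ce^j\qquad(j_0\le j\le L/4).\tag{3}$$

*Proof.* The first two claims follow from the union bound and Chernoff's bound. By (2), the strengths in $(x_{i+1},x_i]$ contribute at most $(2e^{i+1}+L)e^{0.6(j-i)}$ to (3). Sum over $-\lceil j_0/2\rceil\le i<j$. ∎

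Given the strengths, the margins are independent. Let $y=X_b-X_a$. If $\{a,b\}$ is still unrevealed at level $t$, then $b$ attacks $a$ at rate
$$\frac{\phi(t-y)}{\int_{-t}^t\phi(s-y)\,ds}=\frac{\phi(t)}{\int_{-t}^t\phi(s)e^{-(t-s)y}\,ds}.$$
Let $h_j(y)$ be the integral of this rate over $[t_j,t_{j+1}]$. It is increasing in $y$, and it is at least $\int_{t_j}^{t_{j+1}}\phi(s-y)\,ds$. Hence for each $C$ there is $c$ with
$$h_j(y)\ge c\,e^{-j}e^{t_jy/2}\qquad(-C/t_j\le y\le t_j).\tag{4}$$

**Lemma 3.** *Condition on the strengths and on the process down to some level. At each later level, watch a set of unrevealed ordered pairs, chosen from the information revealed so far. Call the integral of their total attack rate the* exposure. *The probability that no watched attack occurs and the exposure is at least $H$ is at most $e^{-H}$.*

*Proof.* Consider $\mathbf 1\{\text{no watched attack so far}\}\cdot\exp(\text{exposure so far})$. This is a nonnegative local martingale that starts at $1$. Apply Markov's inequality. ∎

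## 4 Counting the Undefeated Candidates

We show that, at many levels $t_j$, there are $\Theta(e^j)$ sources whose strength is not far below $x_j$.

A *newcomer* $z$ is an extra candidate with its own independent Gaussian variables. Given the election, let $\sigma_j(x)$ be the probability that a newcomer of strength $x$ is a source at level $t_j$. By (P2), $\sigma_j$ is increasing. For $f\ge0$ put
$$\Psi_j[f]=m\int f(x)\,\sigma_j(x)\,\phi(x)\,dx.$$

### 4.1 Upper Bounds

**Lemma 4.** *W.h.p., for all $j_0\le j\le L/4$ and all $x$,*
$$|S_j|\le10e^j,\qquad\Psi_j[\mathbf 1_{[x,\infty)}]\le2\,|\{a\in S_j:X_a\ge x-1/L\}|+L^3.$$
*In particular, $\Psi_j[1]\le21e^j$.*

*Proof.* The first bound is trivial for $j\ge L$, and we proceed downwards. Condition on the process at level $t_{j+1}$. For a pair in $S_{j+1}$, the conditional density of $|W_{ab}|$ is proportional to $\phi(s)\cosh(s(X_a-X_b))$ on $[0,t_{j+1})$. So the pair is least likely to be revealed by level $t_j$ when $X_a=X_b$, and even then the probability is at least $e^{-j}$.

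The set $S_j\subseteq S_{j+1}$ contains no revealed pair. Let $r=\lceil10e^j\rceil$. If $|S_{j+1}|\le er$, then $|S_j|\ge r$ has probability at most $2^{er}\exp(-e^{-j}\binom r2)\le e^{-r}$.

For the second bound, fix an interval $I$ of length $1/L$. Let $s$ be the number of members of $S_j$ with strength in $I$, and let $\psi=\Psi_j[\mathbf 1_I]$. Add $u=\lceil L\rceil$ newcomers. With conditional probability at least $\frac12(\psi/m)^u$, each has strength in $I$, each would be a source if added alone, and no pair of them is revealed at level $t_j$.

In that case they are all sources, and the enlarged election has at most $s+u$ sources with strength in $I$. By symmetry among its $m+u$ candidates,
$$\mathbb E\Big[\tfrac12(\psi/m)^u\Big/\tbinom{s+u}{u}\Big]\le1\Big/\tbinom{m+u}{u}.$$
Thus $\mathbb E(\psi/(s+u))^u\le2$, and $\psi\le2(s+u)$ except with probability $2^{1-u}$. Sum over $O(L^{3/2})$ intervals partitioning $[-2\sqrt L,2\sqrt L]$. Strengths outside this range contribute at most $1$. ∎

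The next lemma says that if newcomers rarely survive, then up-sets are rare. Up-sets of every size always exist, so this will force $\Psi_j$ to be large.

Fix a level $t_j$ and a function $\lambda:\mathbb R\to[0,1]$. Call a set $Q$ *$\lambda$-light* if, for every $x$, a newcomer of strength $x$ has probability at least $\lambda(x)$ of satisfying $|W_{zv}|<t_j$ for all $v\in Q$.

**Lemma 5.** *For every bounded $f\ge0$, every $\Lambda>0$ and every integer $R\ge1$,*
$$\mathbb E\Big[\mathbf 1\{\Psi_j[f]\le\Lambda\}\sum_Q\prod_{v\in Q}\lambda(X_v)f(X_v)\Big]\le(e\Lambda/R)^R,$$
*where $Q$ ranges over the $\lambda$-light up-sets of size $R$ at level $t_j$.*

*Proof.* All notions refer to level $t_j$. Split $Q$ into layers $Q_1,\dots,Q_q$, placing $v$ in $Q_s$ if the longest locked path inside $Q$ that starts at $v$ has $s$ vertices. Put $V_0=A\setminus Q$ and $V_s=V_{s-1}\cup Q_s$.

Say that $v$ *fits at stage $s$* if it is a source in the election on $V_{s-1}\cup\{v\}$ and, when $s\ge2$, it has margin at least $t_j$ over some member of $Q_{s-1}$. By (P1), every member of $Q_s$ fits at stage $s$. For a newcomer $z$ let
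$$\pi_s=m\,\mathbb E\big[(\lambda f)(X_z)\,\mathbf 1\{z\text{ fits at stage }s\}\ \big|\ \text{the election on }V_{s-1}\big].$$

Suppose that $z$ fits at stage $s$ and has no revealed pair with $Q_s\cup\dots\cup Q_q$. Then $z$ is a source in the whole election, by (P1) and (P2). These events are disjoint for different $s$. Given $X_z$, the second requirement is independent of the first and has probability at least $\lambda(X_z)$. Hence $\sum_s\pi_s\le\Psi_j[f]$.

By symmetry among candidates, the expectation in the lemma is therefore at most
$$\sum_{(n_1,\dots,n_q)}\frac{m^R}{n_1!\cdots n_q!}\ \mathbb E\Big[\mathbf 1\Big\{\sum_s\pi_s\le\Lambda\Big\}\prod_s\prod_{v\in Q_s}(\lambda f)(X_v)\,\mathbf 1\{v\text{ fits at stage }s\}\Big].\tag{5}$$
Here the sum is over all sequences of positive integers with total $R$, and the $Q_s$ are now fixed disjoint sets of sizes $n_s$.

We compare (5) with a branching process. Let $\mu=R/\Lambda$, and start with a Gaussian election on $m-R$ candidates. At stage $s$, add a Poisson number of candidates with mean $\mu\pi_s$, and stop if this number is zero. Draw the strength of each one, and its margins against $V_{s-1}$, independently from the Gaussian law reweighted by $(\lambda f)\mathbf 1\{\text{fits at stage }s\}$. Draw the margins inside the new layer in the ordinary way.

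Consider the event that the first $q$ layers have sizes $n_1,\dots,n_q$ and that $\sum_{s\le q}\pi_s\le\Lambda$. Its probability is at least $\mu^Re^{-\mu\Lambda}$ times the corresponding term of (5). These events are disjoint for different sequences with total $R$. So (5) is at most $\mu^{-R}e^{\mu\Lambda}=(e\Lambda/R)^R$. ∎

### 4.2 Survival of a Newcomer

Fix the election and a newcomer $z$ of strength $x$. Let $O_j=\{v:W_{zv}\ge t_j\}$. Let $U_j(z)$ consist of the candidates that are neither in $O_j$ nor below a member of $O_j$ at level $t_j$. Define
$$E_j=\{W_{bz}<t_{j-1}\text{ for all }b\in U_j(z)\}.$$
These events are increasing in the margins of $z$. By (P2), if $E_i$ holds for all $i>j$, then $z$ is a source at level $t_j$.

Condition on $O_j$ and on the margins of $z$ over its members. Then $E_j$ has probability $\prod_{b\in U_j(z)}(1-q_b)$, where
$$q_b=\frac{\bar\Phi(t_{j-1}+x-X_b)}{\bar\Phi(-t_j+x-X_b)}\le2\bar\Phi(t_{j-1}+x-X_b)+e^{-2j}.\tag{6}$$
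The inequality holds because the ratio decreases in $x-X_b$, and its denominator is at least $1/2$ when $x-X_b\le t_j$.

We begin with two coarse estimates. Put $D=\lceil L^{0.35}\rceil$ and $J=10^{-6}L$.

**Lemma 6.** *W.h.p. the election has the following properties.*

*(a) For $j_0\le j\le L/4$, at least $L^2e^j$ candidates $v$ have $X_v\le x_j$ and $|U_j(v)|\le L^5e^j$.*

*(b) For $L^{0.4}\le i\le L/1000$, a newcomer of strength $x\ge x_i$ satisfies all $E_j$ with $j>i+D$ with probability at least $1/2$.*

*Proof.* (a) Let $s=\lceil3Le^j\rceil$. Given the strengths, pairs are revealed by level $t_j$ independently, each with probability at least $e^{-j}$. Except with probability $m^{2s}\exp(-e^{-j}s^2)\le m^{-s}$, any two disjoint sets of size $s$ are therefore joined by a revealed pair.

Apply Fox's theorem to the first $\lceil L^4e^j\rceil$ candidates of the final ranking, ordered as at level $t_j$. The incomparable case is impossible. So we get sets $Y_1$ above $Y_2$, each of size at least $cL^3e^j$. Of the candidates later in the final ranking, all but $s$ have a revealed pair with $Y_2$, and thus lie below every member of $Y_1$. Now remove from $Y_1$ the at most $3e^j$ candidates stronger than $x_j$.

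(b) Let $i+D<j\le L/4$. Except with probability $e^{-L^2}$, the set $O_j$ contains a candidate from (a), and then $|U_j(z)|\le L^5e^j$. Write $\rho=\rho(t_{j-1})$, so that $L^{0.2}\le\rho\le0.6x_j$. By (1),
$$\bar\Phi(t_{j-1}+x-X_b)\le e^{1-j}e^{-\rho(x-x_j)}e^{\rho(X_b-x_j)}.$$
By (2), $\rho(x-x_j)\ge L^{0.05}/2$. So (3) and (6) show that $E_j$ fails with probability at most $CL^5\exp(-L^{0.05}/2)$.

All $E_j$ with $j>L/4$ hold if nobody attacks $z$ by level $t=t_{\lfloor L/4\rfloor}$. Such an attack has probability at most $\sum_b\bar\Phi(t+x_{L/1000}-X_b)$. The mean of this sum is $m\bar\Phi((t+x_{L/1000})/\sqrt2)\le m^{-0.1}$, so w.h.p. the sum is at most $m^{-0.05}$. ∎

**Lemma 7.** *W.h.p., for all $j_0\le j\le J$, the first $\lfloor e^{2j}\rfloor$ candidates of the final ranking have strength at least $x_j-t_j/2$.*

*Proof.* Let $i=\lceil100j+L^{0.4}\rceil$. By Lemmas 6(b) and 4, w.h.p. $S_{i+D}$ has at least $e^i/5$ members of strength at least $x_i-1/L\ge x_j-t_j/6$.

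Fix a set $Q$ of size $\lfloor e^{2j}\rfloor$ that contains a candidate weaker than $x_j-t_j/2$. Watch the attacks on this candidate by sources outside $Q$. If $Q$ is an initial segment, these pairs stay unrevealed and no such attack occurs. By (4), the exposure is then at least
$$\tfrac16e^i\,h_{i+D}(t_j/3)\ge c\exp(-D+t_it_j/6)\ge e^{3j}.$$
The last step uses $t_it_j\sim2\sqrt{ij}$ and $\sqrt{ij}\ge\max(10j,L^{0.36})$. Apply Lemma 3 and take a union bound over the at most $\exp(Le^{2j})$ sets $Q$. ∎

We now refine these estimates so that they lose only constant factors. Fix integers $j_0\le j\le J$ and $10\le K\le L$. Write $t=t_j$ and $p=e^{-j}$, and define
$$\alpha(x)=\bar\Phi\big(t-(x_j-x)_+\big),\qquad w(x)=e^{2t(x-x_j)_+}.$$
By (3) and Cauchy–Schwarz, w.h.p. every set $Y$ satisfies
$$\sum_{v\in Y}w(X_v)\le\omega(|Y|),\qquad\text{where }\omega(R)=R+C\sqrt{R/p}.\tag{7}$$

Let $Q_{j,K}$ be the shortest initial segment of the final ranking on which $\sum_v\alpha(X_v)\ge K$, and put $r_{j,K}=p\,|Q_{j,K}|$. We will show that a large $r_{j,K}$ gives many strong sources, while a small $r_{j,K}$ makes a newcomer safe.

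Call a set $Q$ *admissible* if it satisfies (7), its strengths lie in $I=[x_j-t/2,\ x_j+t/10]$, and $K\le\sum_{v\in Q}\alpha(X_v)\le2K$. By Lemmas 2 and 7, w.h.p. every $Q_{j,K}$ is admissible. The size $R$ of an admissible set satisfies $e^{j/5}\le R\le2K/p$.

For a newcomer of strength $x\in I$ and a member $v$ of an admissible set, (1) gives
$$\Pr[|W_{zv}|\ge t]\le2\big(\alpha(X_v)w(x)+\alpha(x)w(X_v)\big).$$
This probability is also at most $1/2$. So admissible sets of size $R$ are $\lambda$-light, at levels $t_j$ and $t_{j+1}$, for
$$\lambda(x)=\mathbf 1_I(x)\exp\big(-8Kw(x)-4\omega(R)\alpha(x)\big).$$
The product of $\lambda$ over an admissible set is at least $e^{-16K\omega(R)}$. For $i\in\{j,j+1\}$, Lemma 5 now yields
$$\mathbb E\Big[\mathbf 1\{\Psi_i[f]\le\Lambda\}\sum_Q\prod_{v\in Q}f(X_v)\Big]\le e^{16K\omega(R)}(e\Lambda/R)^R,\tag{8}$$
where $Q$ ranges over the admissible up-sets of size $R$ at level $t_i$.

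**Lemma 8.** *For all constants $K\ge10$ and $0<\eta<1$ there is a constant $M$ with the following property. W.h.p., for every $j_0\le j\le J$ with $r_{j,K}\ge\eta$, the set $S_j$ has at least $e^j/(3M)$ members of strength at least $x_j-M/t_j$.*

*Proof.* Let $R=|Q_{j,K}|\ge\eta/p$. At least half the members of $Q_{j,K}$ have $\alpha(X_v)\le4Kp/\eta$. By (1), their strength is at least $x^*=x_j-2\ln(4K/\eta)/t$.

Let $f$ equal $M$ on $[x^*,\infty)$ and $1$ elsewhere. If $\Psi_j[\mathbf 1_{[x^*,\infty)}]\le e^j/M$, then $\Psi_j[f]\le22e^j$ by Lemma 4. By (8), for each $R$ this situation has probability at most
$$M^{-R/2}e^{16K\omega(R)}(22e/\eta)^R.$$
Since $\omega(R)\le CR/\sqrt\eta$, this is at most $e^{-R}$ for a large constant $M$. Summing over $R$, we get $\Psi_j[\mathbf 1_{[x^*,\infty)}]>e^j/M$ w.h.p. Now apply Lemma 4. ∎

**Lemma 9.** *W.h.p. the following holds for all $j_0\le j\le J$, all $10\le K\le L$ and all $x$. Put $\Delta=x_j-x$. Let $\xi=e^{3t\Delta}$ if $\Delta\ge0$ and $\xi=e^{t\Delta/2}$ otherwise, and let $\bar\xi=\max(\xi,1)$. If $K\ge10\bar\xi$, then a newcomer of strength $x$ satisfies*
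$$-\ln\Pr[E_j]\le2e^{-K/(2\bar\xi)}+C\xi\big(K^2\sqrt{r_{j,K}}+\beta_j\big)+L^{-2}.$$

*Proof.* Write $Q=Q_{j,K}$ and $r=r_{j,K}$. The idea is that $z$ beats a member of $Q$ and is then protected from everybody below that member.

*Step 1: $Q$ has small exposure.* Put
$$H(Q)=\sum_{v\in Q}\ \sum_{b\in U_j(v)\setminus Q}h_j(X_b-X_v).$$
Condition on the process at level $t_{j+1}$, which determines $\Psi_{j+1}$. By Lemma 3, a given up-set remains an up-set at level $t_j$ and has $H\ge H_0$ with probability at most $e^{-H_0}$.

Combine this with (8) for $i=j+1$, $f=1$ and $\Lambda=21e^{j+1}$, and sum over $R$. We find that w.h.p., with $R=|Q|$,
$$H(Q)\le16K\omega(R)+R\,\big(\ln(21e^2/r)\big)_++R\le CK^2\sqrt r/p.\tag{9}$$

*Step 2: $z$ beats a member of $Q$.* Call $v\in Q$ *captured* if $X_v\le x_j$ and $Z_{zv}\ge t-(x_j-X_v)+\Delta_+$. A captured candidate belongs to $O_j$. By (1), each $v\in Q$ with $X_v\le x_j$ is captured with probability between $\alpha(X_v)/\bar\xi$ and $\alpha(X_v)$. The members stronger than $x_j$ contribute at most $3$ to $\sum_{v\in Q}\alpha(X_v)$.

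Let $\Gamma$ be the event that some member of $Q$ is captured and that $O_j$ contains a candidate from Lemma 6(a). Then $\Gamma$ fails with probability at most $e^{-K/(2\bar\xi)}+e^{-L}$.

*Step 3: the remaining attackers.* Put $y_b=X_b-x_j$. When $y_b\ge-t$ we have $\rho(t_{j-1}-y_b)\in[t/2,3t]$. On $\Gamma$ we have $|U_j(z)|\le L^5/p$. So (1) and (6) give, on $\Gamma$,
$$\sum_{b\in U_j(z)}q_b\le2\xi\sum_{b\in U_j(z),\ y_b\ge-t}\bar\Phi(t_{j-1}-y_b)+L^7p.\tag{10}$$

Let $Y=Q\cup\{b:y_b>1/t\}$. By (2) and Lemma 2, $p|Y|\le r+C\beta_j^2$. By (1) and (7), the members of $Y$ contribute at most $ep\,\omega(|Y|)\le C(K\sqrt r+\beta_j)$ to the sum on the right of (10).

For the other candidates, we use the following inequality, valid for $0\le d\le t/2$ and $-t\le y\le1/t$:
$$\bar\Phi(t-d)\,\bar\Phi(t_{j-1}-y)\le\frac C{t^2}\phi(t-d)\phi(t-y)=\frac C{t^2}e^{dy}\phi(t)\phi(t-y-d)\le Cp\,h_j(y+d).$$
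We have $U_j(z)\subseteq U_j(v)$ for each captured $v$. Taking $d=x_j-X_v$, the expected contribution on $\Gamma$ of the candidates outside $Y$ is at most
$$\sum_{v\in Q,\ X_v\le x_j}\alpha(X_v)\sum_{b\in U_j(v)\setminus Y,\ y_b\ge-t}\bar\Phi(t_{j-1}-y_b)\le Cp\,H(Q)\le CK^2\sqrt r,$$
by (9).

All $q_b$ are at most $1/2$. By Jensen's inequality, $\Pr[E_j]\ge\Pr[\Gamma]\exp(-2\,\mathbb E[\sum_{b\in U_j(z)}q_b\mid\Gamma])$, and the lemma follows. ∎

### 4.3 Lower Bound

Lemma 4 limits how safe a newcomer can be. Together with Lemmas 8 and 9, this gives the estimate we need.

**Proposition 1.** *There are constants $C_0\ge1$ and $M_0,c_1,\gamma_0>0$ such that w.h.p. the following holds for every $j_0\le j\le\gamma_0L$. Let $T=\lceil C_0/\beta_j\rceil$. Then at least $c_1T$ indices $i\in(j,j+T]$ are* rich, *meaning that $S_i$ has at least $c_1e^i$ members of strength at least $x_j-M_0/t_j$.*

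*Proof.* Let $j'=j+T$ and $j''=\max(j',\lceil L^{0.4}\rceil)+D$. If $\gamma_0$ is small, then $j''\le J$. Consider a newcomer of strength $x_{j'}$.

For $j'<i\le j''$, put $u=\beta_j(i-j')$ and apply Lemma 9 with $K=10+\lceil u\rceil$. By (2), $\xi\le e^{-u/4}$. Since $r_{i,K}\le2K$,
$$-\ln\Pr[E_i]\le C(1+u)^3e^{-u/4}+L^{-2}.$$
By Lemma 6(b) and Harris's inequality, all $E_i$ with $i>j'$ hold with probability at least $e^{-C_1/\beta_j}$, where $C_1\ge1$ does not depend on $C_0$. Choose $C_0=4C_1$. This probability is then at least $e^{-T/4}$.

Now let $j<i\le j'$. Since $j^3\ge L$, we have $j'\le(C_0+2)j$. By (2), $t_i(x_i-x_{j'})$ is bounded, so $\xi\le\xi_0$ for a constant $\xi_0\ge1$. Take $K=\lceil10\xi_0\rceil$. Lemma 9 gives $-\ln\Pr[E_i]\le C_2$ for a constant $C_2$. If $\eta$ and $\gamma_0$ are small enough, it also gives $-\ln\Pr[E_i]\le1/4$ whenever $r_{i,K}<\eta$.

Let $s$ be the number of $i\in(j,j']$ with $r_{i,K}\ge\eta$. Lemma 4 and Harris's inequality give
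$$21e^j\ge\Psi_j[1]\ge e^{j+T}\sigma_j(x_{j'})\ge e^{j+T}e^{-T/2-C_2s}.$$
For small $\gamma_0$ the length $T$ is large, so $s\ge T/(4C_2)$. These $s$ indices are rich by Lemma 8, because $x_j-x_i\le C/t_j$. ∎

## 5 Probability of Selecting the True Winner

### 5.1 Ranked Pairs: Upper Bound

Starting from $j_0$, define *blocks* $I_g$ and sets $B_g$ of strong candidates by
$$T_g=\lceil C_0/\beta_{j_g}\rceil,\quad j_{g+1}=j_g+T_g,\quad I_g=(j_g,j_{g+1}],\quad B_g=\{b:X_b\ge x_{j_g}-M_0/t_{j_g}\}.$$
Let $G$ be the largest $g$ with $j_g\le\gamma L$. The constant $\gamma\le\gamma_0$ is chosen last, and taking it small makes every $T_g$ with $g\le G$ large. The blocks starting in $[\gamma L/2,\gamma L]$ have bounded length, so $G\ge cL$.

Fix a constant $M_1$ such that $M_1T_0\ge2j_0$ and $M_1T_g\ge T_{g-1}+T_g$ for all $g\ge1$. This is possible because $j_g\le(C_0+2)j_{g-1}$. Call $z\in S_{j_g}$ *$g$-typical* if
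$$X_z\le x_{j_g-M_1T_g}\qquad\text{and}\qquad\sum_{i\in I_g}e^{-i}\,|U_{i+1}(z)\cap B_g|\le M_2T_g.$$

**Lemma 10.** *There is a constant $M_2$ such that, for every $\theta>0$ and all small enough $\gamma$, w.h.p. the following holds. Every member of $S_{j_0}$ is $0$-typical, and for $1\le g\le G$ at most $\theta e^{j_{g-1}}/2$ members of $S_{j_g}$ are not $g$-typical.*

*Proof.* Write $j=j_g$, $T=T_g$ and $d_z=(x_j-X_z)_+$. By Lemma 2 we may ignore strengths below $-2\sqrt L$. Suppose that $X_z\le x_{j-M_1T}$, $b\in B_g$ and $j\le i\le j+T+1$. Then $X_b-X_z\ge d_z-C/t_j$. By (4) and the monotonicity of $h_i$,
$$h_i(X_b-X_z)\ge c_2e^{-i}(1+t_jd_z)\tag{11}$$
for a constant $c_2$. (When $d_z-C/t_j>t_i$, use (4) at $y=t_i$, together with $e^{t_i^2/2}\ge L^2$.)

Fix a set $Q$. While $z\in Q$ is a source, watch the attacks on it by members of $B_g$ that are not below it. By Lemma 3 and (11), given the strengths, all members of $Q$ are atypical sources with probability at most $\prod_{z\in Q}\chi(X_z)$. Here $\chi(x)=1$ for $x>x_{j-M_1T}$, and otherwise
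$$\chi(x)=\exp\big(-c_2M_2T(1+t_j(x_j-x)_+)\big).$$

Choose $M_2$ with $c_2M_2\ge\max(M_1,3)$. Since $Tt_j\ge\sqrt L$ and $\phi(x_j-d)\le\phi(x_j)e^{x_jd}$, integration gives
$$\mu_g:=m\,\mathbb E\chi(X_z)\le4e^{j-M_1T}.$$
There are at least $s$ atypical sources with probability at most $\mu_g^s/s!$.

For $g=0$, take $s=1$ and use $\mu_0\le4e^{-j_0}$. For $g\ge1$, take $s=\lceil\theta e^{j_{g-1}}/2\rceil$ and use $\mu_g\le4e^{j_{g-1}-T}$. The bound is at most $e^{-s}$ once $T$ is large. ∎

Fix $\kappa=2M_2/c_1$, and fix $0<\theta<1$ with $2\sqrt{\kappa\theta}/c_1\le1/e$. Call an election *good* if it satisfies the conclusions of Lemma 4, Proposition 1 and Lemma 10. An election is good w.h.p.

We now compare $W$ with a noisy copy $W'$. Primed objects refer to $W'$, and typicality always refers to $W$. Call a pair *fresh at $i$* if it was resampled, or if it is comparable in $W$ at level $t_{i+1}$. Define
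$$F_g(z)=\sum_{i\in I_g}e^{-i}\,\big|\{b\in S'_i\cap B_g:\ b\ne z,\ \{b,z\}\text{ is fresh at }i\}\big|.$$
Say that $z$ is *$g$-threatened* if $F_g(z)\ge c_1^2T_g/8$.

An edge of $W$ is *productive* if its endpoints were incomparable just before it was examined. Let $\mathcal T$ consist of the strengths, the productive edges with their margins, and the set of resampled pairs. It determines the partial order of $W$ at every level.

**Lemma 11.** *There is a constant $c_3>0$, independent of $\gamma$, such that every set $Q$ of $g$-typical candidates determined by $\mathcal T$ satisfies*
$$\Pr\big[Q\subseteq S'_{j_g}\text{ and every }z\in Q\text{ is }g\text{-threatened}\ \big|\ \mathcal T\big]\le e^{-c_3T_g|Q|}.$$

*Proof.* Let $s_e$ be the level at which the pair $e$ becomes comparable in $W$. Specifying the productive edges amounts to fixing their margins and requiring $|W_e|<s_e$ for every other pair. Given $\mathcal T$, the margins of $W'$ are therefore independent, and they are of three kinds:

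- a resampled pair has its original Gaussian law;
- any other productive pair is fixed;
- any remaining pair has its Gaussian law conditioned on $|W'_e|<s_e$.

Run RP on $W'$. For $i\in I_g$, between levels $t_{i+1}$ and $t_i$, watch the attacks of $b\in B_g$ on $z\in Q$ for which both are currently sources and the pair is fresh at $i$.

A fresh pair of the second kind has already been revealed, so it is never watched. A fresh pair of the third kind has $s_e\ge t_{i+1}$, so the conditioning does not affect its attack rate. Thus every watched pair has its usual rate, and the proof of Lemma 3 applies.

If $Q\subseteq S'_{j_g}$, then no watched attack occurs. By (4) and monotonicity, each threatened $z\in Q$ contributes at least $cF_g(z)\ge c_3T_g$ to the exposure. ∎

Let $\mathcal F_g$ be the event that both elections are good and some $g$-typical candidate is not $g$-threatened. Put $\nu_g=L^2(2\ln(10/\theta))^g$. For small $\gamma$ we have $e^{j_g}\ge L\nu_g$ for all $g\le G$. The next lemma halves the noise once per block.

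**Lemma 12.** *For $0\le g\le G$ and $\tau_g=2^{g-G}$, we have $\Pr_{\tau_g}[\mathcal F_g]\le e^{-\nu_g}$.*

*Proof.* We use downward induction on $g$.

For $g=G$, each pair is resampled with probability $1-1/e$, independently of $W'$. Let $i\in I_G$ be rich in $W'$, and fix $z$. By Chernoff's bound, at least $c_1e^i/4$ of the pairs $\{b,z\}$ with $b\in S'_i\cap B_G$ are resampled, except with probability $\exp(-ce^i)$. A union bound over $z$ and $i$ proves the claim.

Now assume the claim for some $g\ge1$. Write $\tau=\tau_g$ and fix $i\in I_{g-1}$.

*Step 1: at noise $\tau$, the elections share few sources.* Suppose that both elections are good, $\mathcal F_g$ fails, and $|S_i\cap S'_i|>\theta e^i$. Since $j_{g-1}<i\le j_g$, at least $\theta e^i/2$ members of $S_i$ are $g$-typical, are $g$-threatened and lie in $S'_{j_g}$.

By Lemma 11 and a union bound over the subsets of $S_i$, this has probability at most $2^{10e^i}\exp(-c_3T_g\theta e^i/2)$. For small $\gamma$, that is at most $e^{-e^i}$. Hence
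$$\Pr\nolimits_\tau[\text{both are good and }|S_i\cap S'_i|>\theta e^i]\le2e^{-\nu_g}.$$
Let $u=\lfloor\nu_g/\ln(10/\theta)\rfloor=\lfloor2\nu_{g-1}\rfloor$. Good elections have $|S_i|\le10e^i$, so
$$\mathbb E_\tau\big[\mathbf 1\{\text{both are good}\}\,|S_i\cap S'_i|^u\big]\le3(\theta e^i)^u.\tag{12}$$

*Step 2: halving the noise.* Let $\mathcal N_\tau$ be the operator that averages a function of $(X,Z)$ over $\tau$-noise. It is self-adjoint, and $\mathcal N_{\tau/2}^2=\mathcal N_\tau$. For $\mathbf a\in A^u$, let $f_{\mathbf a}$ be the indicator that the election is good and all entries of $\mathbf a$ lie in $S_i$. The left side of (12) equals $\sum_{\mathbf a}\|\mathcal N_{\tau/2}f_{\mathbf a}\|_2^2$.

Let $Y$ be any set determined by the first election, with $|Y|\le\kappa e^i$. By Cauchy–Schwarz,
$$\mathbb E_{\tau/2}\big[\mathbf 1\{W'\text{ is good}\}\,|Y\cap S'_i|^u\big]=\sum_{\mathbf a}\big\langle\mathbf 1\{\mathbf a\in Y^u\},\ \mathcal N_{\tau/2}f_{\mathbf a}\big\rangle\le\sqrt3\,\big(\sqrt{\kappa\theta}\,e^i\big)^u.$$
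By Markov's inequality and the choice of $\theta$,
$$\Pr\nolimits_{\tau/2}\big[W'\text{ is good and }|Y\cap S'_i|\ge c_1e^i/2\big]\le2e^{-u}.\tag{13}$$

*Step 3: typical candidates are threatened again.* For each $z$ and each $i\in I_{g-1}$, apply (13) to $Y=U_{i+1}(z)\cap B_{g-1}$, replacing $Y$ by the empty set if its size exceeds $\kappa e^i$. The union of these events has probability at most $2mT_{g-1}e^{-u}\le e^{-\nu_{g-1}}$.

Suppose that none of them occurs and that both elections are good. Let $z$ be $(g-1)$-typical. At most $c_1T_{g-1}/2$ indices $i\in I_{g-1}$ have $|U_{i+1}(z)\cap B_{g-1}|>\kappa e^i$. So at least $c_1T_{g-1}/2$ of the other indices are rich in $W'$.

For each such index, at least $c_1e^i/2-1\ge c_1e^i/4$ members of $S'_i\cap B_{g-1}$ are below $z$ in $W$ at level $t_{i+1}$. They form fresh pairs with $z$. Hence $z$ is $(g-1)$-threatened. ∎

Lemmas 11 and 12 show that polynomially small noise changes the winner.

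**Proposition 2.** *For $\tau=2^{-G}\le m^{-c}$, we have $\Pr_\tau[RP(W)=RP(W')]\le\exp(-cL^{1/3})$.*

*Proof.* W.h.p. both elections are good and $\mathcal F_0$ fails. The winner $z$ of $W$ is then $0$-typical and $0$-threatened. If $z$ also wins in $W'$, it belongs to $S'_{j_0}$. By Lemma 11 with $Q=\{z\}$, this combination has probability at most $e^{-c_3T_0}$, and $T_0=\Theta(L^{1/3})$. ∎

**Theorem 1.** *There is a constant $c>0$ such that, under impartial culture, for all large $m$, all $n\ge m^{50}$ and all $1\le k\le m-m^{1-c}$,*
$$\mathrm{Succ}(RP,n,m,k)\le\exp\big(-c(\ln m)^{1/3}\big).$$

*Proof.* For small $c$ we have $\varepsilon_2\ge m^{-2c}/2\ge2^{-G}$. Combine Lemma 1 with Proposition 2. ∎

### 5.2 Ranked Pairs: Lower Bound

**Theorem 2.** *There is a constant $C$ with the following property. Under impartial culture, let $m\to\infty$ with $n\ge m^{50}$ and $m-k\le m/\sqrt{\ln m}$. With probability $1-o(1)$, the RP winner is among the $\exp(C(\ln m)^{1/3})$ candidates with the highest $Borda_k^{av}$ scores. Consequently, with $c$ as in Theorem 1,*
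$$\mathrm{Succ}(RP,n,m,k)=\exp\big(-\Theta((\ln m)^{1/3})\big)\qquad\text{for }m^{1-c}\le m-k\le m/\sqrt{\ln m}.$$

*Proof.* Let $t=t_{j_0}=\Theta(L^{1/6})$. We first show that w.h.p. the winner of $W$ has strength at least $x_{j_0}-C/t$. By Lemma 7, its strength is at least $x_{j_0}-t/2$.

Consider a candidate $z$ in this range with $t(x_{j_0}-X_z)\in[u,u+1]$, where $u\ge0$ is an integer. While $z$ is a source, watch the attacks on it by other sources in $B_0$. If $z\in S_{j_0}$ and the conclusion of Proposition 1 holds, then by (4) the exposure is at least $cL^{1/3}e^{u/2}$.

By (1), the expected number of candidates with such a strength is at most $\exp(C(u+1)L^{1/3})$. Apply Lemma 3 and sum over all $u$ above a large constant. This proves the claim.

The $Borda_k^{av}$ score of $a$ is an increasing affine function of
$$\hat X_a=\frac1m\sqrt{\frac3n}\,\sum_{b\ne a}\mathbb E[M_{ab}\mid P_k].$$
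Apply Yurinskii's coupling jointly to the margins and to their conditional expectations. As in Lemma 1, $RP(P)=RP(W)$ with probability $1-o(1)$.

By the covariances computed there, $\hat X_a$ differs from $\frac1m\sum_{b\ne a}W_{ab}$ by a centred Gaussian of variance at most $\varepsilon_3+3/m$, up to the coupling error. This row average in turn differs from $X_a$ by a centred Gaussian of variance $O(1/m)$. Since $\varepsilon_3\le L^{-3/2}$, with probability $1-o(1)$ we have $|\hat X_a-X_a|\le CL^{-1/4}$ for all $a$.

Every candidate who scores at least as much as the RP winner therefore has strength at least $x_{j_0}-CL^{-1/6}$. By (2) and Lemma 2, there are at most $\exp(CL^{1/3})$ such candidates.

Some position in this shortlist holds the winner with probability at least $\frac12\exp(-CL^{1/3})$. Selecting that position is a top-$k$ rule. Theorem 1 gives the matching upper bound. ∎

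### 5.3 Borda and Maximin

**Proposition 3.** *Under impartial culture, let $m\to\infty$ with $n\ge m^{50}$ and $m-k=o(m/\ln m)$. Then $Borda_k^{av}$ and $Maximin_k$ select the Borda and maximin winners, respectively, with probability $1-o(1)$.*

*Proof.* The quantities $M_{ab}-\mathbb E[M_{ab}\mid P_k]$ and $N_P(a,b)-N_{P_k}(a,b)$ have variance $O(n\varepsilon_2)$, and their means do not depend on the pair. Let $s_a$ be the mean (for Borda) or the minimum (for maximin) of $W_{ab}$ over $b\ne a$. By Yurinskii's coupling, with probability $1-o(1)$ the centred and scaled scores, both full and truncated, are all within
$$\delta=C\sqrt{\varepsilon_2L}+Cm^{-5}=o(L^{-1/2})$$
of the $s_a$. So it suffices to show that the best $s_a$ leads by more than $2\delta$.

Raising $X_a$ by $2\delta$ raises $s_a$ by $2\delta$ and raises no other score. Hence $a$ has such a lead whenever it would still win with strength $X_a-2\delta$. Let $a^*$ be the maximizer of $s_a$. A Gaussian change of variables, a sum over $a$ and Jensen's inequality show that such a lead exists with probability at least
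$$\mathbb E\exp(-2\delta X_{a^*}-2\delta^2)\ge\exp(-2\delta\sqrt{2L}-2\delta^2)=1-o(1).\qquad∎$$

## 6 Conclusion

In large impartial-culture elections, Ranked Pairs depends on the very bottom of the ballots. Omitting a fraction $m^{-c}$ of each ballot almost never changes the Borda or maximin winner, but it makes the Ranked Pairs winner impossible to identify reliably. Such ballots still give a shortlist of $\exp(O((\ln m)^{1/3}))$ candidates.

These results are asymptotic, and we have optimized neither $c$ nor the bound on $n$. They do not conflict with the experiments of [1], which involve few candidates and often correlated voters.

The best value of $c$ remains open. In particular, we have not shown that any $k\le m-2$ suffices to find the Ranked Pairs winner with probability tending to one.
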